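# Dynamic Local Regret Without Concept Drift: Sharp Noise Floors for Time-Smoothed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Aydore, Zhu and Foster introduced dynamic local regret, which averages gradients over a sliding window, and stated an $O(T/W)$ bound for time-smoothed SGD with effective window $W$. We ask how far longer windows can reduce this regret when one fixed, bounded, smooth loss is observed through unbiased gradients. With a constant learning rate $\eta$, there is a floor that no evaluation window removes. For every tuning, we construct a $\beta$-smooth loss on $\mathbb R^2$ for which i.i.d. Gaussian noise of variance $\sigma^2$ forces regret $\Omega(\sigma^2\min\{\eta\beta,1/W\})$ per round. This is tight when $\eta\beta W\le 1/4$, and for heavy-ball momentum when $\eta\beta\le1$. We then assume a Lipschitz Hessian and noise with a bounded $p$-th moment, $p\ge2$. For a fixed smoothing window and small $\eta$, the worst-case floor is $\Theta(\eta^{\min\{p-1,\,4/3\}})$, with a phase transition at $p=7/3$. The upper bounds are dimension-free, and the lower bounds hold in the plane.

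## 1 Introduction

We want to determine the limits of time-smoothing as a tool for training non-convex models online. Aydore et al. (2019) call a sequence of parameters *calibrated* if the gradients along it average to zero. They measure this over sliding windows by the dynamic local regret. For their algorithm, DTS-SGD, with $\eta=1/\beta$ and discount tending to one, they state the bound $T(8\beta M+\sigma^2)/W$, where $M$ bounds the losses. They also interpret this bound as an argument for momentum.

One might expect much more when there is no concept drift. The loss never changes and the noise has mean zero, so a sufficiently long window should average the gradients away. We show that this is false. A bounded non-convex loss can convert noise into steady motion in one direction, and the gradients then have a nonzero long-run mean. We find the worst-case size of this effect and the assumptions that reduce it.

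**Related Work:** Local regret is due to Hazan et al. (2017). The dynamic version has been used in meta-learning (Nazari and Khorram, 2021) and bilevel optimization (Lin et al., 2023). Lower bounds for unsmoothed local regret under changing losses appear in Guan et al. (2024). Angelopoulos et al. (2025) call the vanishing of the average gradient *gradient equilibrium*, and prove it for gradient descent on restorative losses. Yaida (2019) derives a zero mean gradient for SGD by assuming a stationary distribution. Our losses meet the assumptions of Aydore et al., but their iterates escape to infinity.

Noise-driven transport is well known in physics as the Brownian ratchet (Reimann, 2002). Our examples adapt two-temperature devices (Filliger and Reimann, 2007) and ratchets with a switching potential. Chaudhari and Soatto (2018) observed that anisotropic noise makes SGD circulate.

The closest quantitative results concern stationary points. Under a Lipschitz Hessian and almost surely bounded noise, Fang et al. (2019) reach accuracy $\epsilon$ with averaged SGD and $\eta\approx\epsilon^{3/2}$, up to logarithms. The exponent $4/3$ is thus already present in their work. Cutkosky and Mehta (2020) obtain the same complexity under finite variance with a different algorithm. Drori and Shamir (2020) prove lower bounds for SGD using instances built for a given horizon. To our knowledge, matching bounds on the long-run mean gradient, and the threshold $7/3$, are new.

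**Our Contributions:**

- Under the assumptions of Aydore et al., we prove a lower bound of order $\sigma^2\min\{\eta\beta,1/W\}$ per round. One two-dimensional instance works for all evaluation windows as $T\to\infty$.
- At $\eta=1/\beta$, we show that heavy-ball momentum lowers the worst-case floor of SGD by a factor of exactly $\Theta(W)$.
- For Lipschitz Hessians, a fixed smoothing window and small $\eta$, we determine the floor for every moment assumption $p\ge2$, without logarithmic gaps. The upper bound rests on a new pathwise inequality.

## 2 Setting

All rounds share one loss $f:\mathbb R^d\to\mathbb R$. At round $t$ the learner observes $\hat g_t=g_t+\xi_t$, where $g_t=\nabla f(x_t)$. We set $g_t=\xi_t=0$ for $t\le0$, and write $\mathbb E_t$ for expectation given the history before $\xi_t$ is drawn. The *basic assumptions* are:

1. $|f|\le M$;
2. $f$ is $L$-Lipschitz;
3. $\nabla f$ is $\beta$-Lipschitz;
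4. $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

For $p\ge2$, the class $\mathcal C_p$ consists of the instances with $M=L=\beta=1$ for which $\nabla^2f$ is $1$-Lipschitz in operator norm and $\mathbb E_t\|\xi_t\|^p\le1$.

### 2.1 Dynamic Local Regret and Its Floor

We allow the weights used for evaluation to differ from those used by the algorithm.

**Definition 2.1.** For probability weights $\omega=(\omega_0,\omega_1,\dots)$, let
$$DLR_\omega(T)=\sum_{t=1}^T\Big\|\sum_{i\ge0}\omega_i\,g_{t-i}\Big\|^2 .$$
We write $DLR_n$ for equal weights on $n$ rounds. The *floor* of a run is
$$\inf_\omega\ \limsup_{T\to\infty}\ \mathbb E\,DLR_\omega(T)/T .$$
A run has *bias at least* $b>0$ if $\liminf_T\frac1T\sum_{t\le T}\mathbb E\,\partial_1f(x_t)\ge b$.

The vectors $\frac1T\sum_t g_t$ and $\frac1T\sum_t\sum_i\omega_ig_{t-i}$ differ by at most $L\sum_i\omega_i\min\{i/T,1\}\to0$. Jensen's inequality therefore gives
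$$\mathbb E\Big\|\frac1T\sum_{t\le T}g_t\Big\|^2\le \frac{\mathbb E\,DLR_\omega(T)}{T}+o(1).$$
Hence a run with bias at least $b$ is not calibrated, and its floor is at least $b^2$.

### 2.2 Time-Smoothed Stochastic Gradient Descent

Fix a window $w$, a discount $\alpha\in(0,1]$ and a learning rate $\eta>0$. Put $W=\sum_{i<w}\alpha^i$, and let $k_i=\alpha^i/W$ for $i<w$ and $k_i=0$ otherwise. DTS-SGD stores its past gradient estimates and updates
$$x_{t+1}=x_t-\eta\sum_{i\ge0}k_i\,\hat g_{t-i}.$$
The case $w=1$ is SGD. The case $w=\infty$, $\alpha<1$ is heavy-ball momentum. Aydore et al. evaluate with $\omega=k$.

We use the standard virtual iterate $\tilde x_t=x_1-\eta\sum_{r<t}\hat g_r$. With $K_i=\sum_{j\ge i}k_j\le\alpha^i$, it satisfies
$$x_t-\tilde x_t=\eta\sum_{1\le i<w}K_i\,\hat g_{t-i},\qquad \sum_{i\ge1}K_i\le W,\qquad\sum_{i\ge1}K_i^2\le W.\tag{1}$$

**A Toy Example.** Run SGD with $\eta\le1$ on $f(x)=\ell^2\sin(x/\ell)$ from $x_1=0$, where $\ell^2=\eta/2\pi$. Let $\xi_t=\ell(2\pi B_t/\eta-1)$, where the $B_t$ are i.i.d. Bernoulli$(\eta/2\pi)$. The loss is $1$-smooth, and the noise has mean zero and variance at most $1$. Each update either stays in place or moves back by exactly one period. Thus $g_t=\ell$ forever, and the floor is $\eta/2\pi$. This example relies on skewed noise, an exact lattice and a large third derivative. The results below show which of these features matter.

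## 3 Main Theoretical Results

We begin with the basic assumptions. The first lemma shows that Gaussian noise with two different variances is enough to create bias.

**Lemma 3.1.** There are absolute constants $c_0,c,C>0$ with the following property. Let $\eta,\sigma>0$, let $(w,\alpha)$ be arbitrary, and let $0<\kappa\le c_0/W$. There is a trigonometric polynomial $f$ on $\mathbb R^2$ with
$$|f|\le\eta\sigma^2,\quad\|\nabla f\|\le C\sigma\sqrt\kappa,\quad\|\nabla^2f\|\le \frac{C\kappa}{\eta},\quad\|\nabla^3f\|\le \frac{C\kappa^{3/2}}{\eta^2\sigma},$$
such that under i.i.d. noise $N\big(0,\frac{\sigma^2}4\operatorname{diag}(1,3)\big)$, DTS-SGD has bias at least $c\sigma\sqrt\kappa$ from every starting point.

The matching upper bounds use standard energy arguments (see, e.g., Liu et al., 2020).

**Lemma 3.2.** Suppose the basic assumptions hold.

(a) If $\eta\beta W\le1/4$, then $\mathbb E\,DLR_\omega(T)\le4M/\eta+2\eta\beta\sigma^2T$ for every $\omega$.

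(b) If $w=\infty$ and $\eta\beta\le1$, then $\mathbb E\,DLR_k(T)\le8M/\eta+6\sigma^2T/W$.

**Theorem 3.3.** For all $\eta,\beta,\sigma>0$ and all $(w,\alpha)$, there is an instance on $\mathbb R^2$ with $M=\eta\sigma^2$, $L=\sigma$, smoothness $\beta$ and i.i.d. Gaussian noise of variance $\sigma^2$, on which the floor of DTS-SGD is at least
$$c\,\sigma^2\min\{\eta\beta,\,1/W\}.$$
Conversely, suppose that $\eta\beta W\le1/4$, or that $w=\infty$ and $\eta\beta\le1$. Then the floor is at most $24\sigma^2\min\{\eta\beta,1/W\}$ on every instance satisfying the basic assumptions, in every dimension.

*Proof.* Apply Lemma 3.1 with $\kappa$ a small absolute multiple of $\min\{\eta\beta,1/W\}$. For the converse, use Lemma 3.2(a) if $\eta\beta W\le1/4$, and Lemma 3.2(b) otherwise. ∎

At $\eta=1/\beta$, the bound stated by Aydore et al. equals $9\sigma^2T/W$ on this instance. It therefore cannot be improved by more than a constant factor, however long the evaluation window. At the same learning rate, the worst-case floor is $\Theta(\sigma^2)$ for SGD and $\Theta(\sigma^2/W)$ for heavy-ball momentum. We do not rely on their stated bound anywhere.

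We next ask whether smoother losses lower the floor. Rare large errors can prevent this.

**Lemma 3.4.** Let $w<\infty$ and $2\le p\le7/3$. For $\eta\le\eta_0(w)$, there is an instance in $\mathcal C_p$ on $\mathbb R^2$, with i.i.d. noise, on which DTS-SGD has bias at least $c\,\eta^{(p-1)/2}$. Every derivative of its loss is bounded independently of $\eta$.

To prove that Lemmas 3.1 and 3.4 describe the worst cases, we view the iterates as a perturbed gradient flow. For a path $P$, let
$$\Omega(s,\tau)=\sup_{s-\tau\le r\le s}\|P(s)-P(r)\|.$$
The following lemma is deterministic.

**Lemma 3.5.** There are absolute constants $c_*,C>0$ with the following property. Let $f$ be a loss allowed in $\mathcal C_p$, let $\lambda_0\in(0,1]$, and let $x:[0,S]\to\mathbb R^d$ be a step function. Define $P$ by
$$x(s)=x(0)-\int_0^s\nabla f(x(r))\,dr+P(s),$$
with $P=0$ at negative times. Then there is a Lipschitz path $y$ with $\|x-y\|\le\|\dot y\|/\lambda_0$ almost everywhere and
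$$\int_0^S\|\dot y\|^2\le\frac C{\lambda_0}+C\int_0^S\sum_{j\ge0}16^{-j}\Big[\lambda_0^2\,\Omega\big(s,\tfrac{2^j}{\lambda_0}\big)^2+\sum_\ell\ell^2\Big(\Omega\big(s,\tfrac{2^j}\ell\big)-c_*\ell\Big)_+^2\Big]ds .$$
Here $\ell$ ranges over the numbers $\lambda_0,2\lambda_0,4\lambda_0,\dots$ that are at most $4$.

Thus at time scales $1/\ell$ shorter than $1/\lambda_0$, the perturbation matters only when its oscillation exceeds $c_*\ell$. Moment assumptions control how often this happens.

**Lemma 3.6.** Let $w<\infty$ and $2\le p\le7/3$. Run DTS-SGD on an instance in $\mathcal C_p$, and put $x(s)=x_t$ for $(t-1)\eta\le s<t\eta$. For $\tau\ge\eta$ and $a>0$, the path $P$ of Lemma 3.5 satisfies
$$\mathbb E\,\Omega(s,\tau)^2\le C\eta\tau,\qquad \mathbb E\big(\Omega(s,\tau)-a\big)_+^2\le C\Big(\frac{\eta^2\tau^2}{a^2}+\eta^{p-1}\tau a^{2-p}+\eta^2\Big),$$
where $C$ depends only on $w$.

**Theorem 3.7.** Fix $w<\infty$ and $p\ge2$, and let
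$$\gamma=\min\{p-1,\ 4/3\}.$$
There are $\eta_0,c,C>0$, depending only on $w$ and $p$, such that the following hold for all $\eta\le\eta_0$ and all $\alpha$.

(a) On every instance in $\mathcal C_p$, in every dimension, and for all $n$ and $T$,
$$\mathbb E\,DLR_n(T)\le C\big(T/n+\eta^\gamma T+n+1/\eta\big).$$

(b) Some instance in $\mathcal C_p$ on $\mathbb R^2$, with i.i.d. noise, has bias at least $c\,\eta^{\gamma/2}$. For $p\ge7/3$ the noise can be taken Gaussian.

In particular, the worst-case floor over $\mathcal C_p$ is $\Theta(\eta^\gamma)$.

Proofs are given in Sections A–F. Table 1 summarizes the two theorems. Its last column gives, up to constants, the largest learning rate for which the worst-case long-run regret per round is $O(1/n)$.

| Loss | Noise | Worst-case floor | Largest learning rate |
|---|---|---|---|
| Lipschitz gradient | finite variance, or Gaussian | $\eta$ | $n^{-1}$ |
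| Lipschitz Hessian | $p$-th moment, $2\le p\le7/3$ | $\eta^{p-1}$ | $n^{-1/(p-1)}$ |
| Lipschitz Hessian | $p$-th moment, $p\ge7/3$, or Gaussian | $\eta^{4/3}$ | $n^{-3/4}$ |

*Table 1: DTS-SGD, including plain SGD, with a fixed smoothing window, small $\eta$ and evaluation window $n$.*

## 4 Conclusion

Even without concept drift, constant-step DTS-SGD can remain miscalibrated forever. Heavy-ball momentum reduces the worst-case error by a factor of order $W$ at $\eta=1/\beta$. A Lipschitz Hessian improves the exponent of $\eta$ only if the noise has more than two moments, and moments beyond $7/3$ bring no further gain.

Two cases remain open here. We give no upper bound for finite windows with $\eta\beta W>1/4$. We also do not determine whether derivatives beyond the third help when $p>7/3$. For $p\le7/3$, Lemma 3.4 shows that they do not.

## A Proof of Lemma 3.1

We use a test function that approximately solves a Poisson equation, in the manner of Mattingly et al. (2010). Let
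$$F(u,v)=\cos u\cos v+\sin2u,\qquad \mathcal A=\partial_u^2+3\partial_v^2 .$$
The operator $\mathcal A$ is invertible on trigonometric polynomials of mean zero. The function $V_0=-\frac14\sin u\cos v+\frac12\cos2u$ satisfies $\mathcal AV_0=-\partial_uF$, and
$$\nabla F\cdot\nabla V_0=\tfrac14\cos u\cos v-\tfrac34\cos3u\cos v+\tfrac18\sin2u\cos2v-\sin4u .$$
Let $V_1=\mathcal A^{-1}(\nabla F\cdot\nabla V_0)$. Its $\cos u\cos v$ coefficient is $-1/16$, and it has no $\sin 2u$ term. By integration by parts, the mean of $\nabla F\cdot\nabla V_1$ equals the mean of $(2\cos u\cos v+4\sin2u)V_1$, which is $-1/32$.

Put $V_2=\mathcal A^{-1}(\nabla F\cdot\nabla V_1+\frac1{32})$ and $V=V_0+\varepsilon V_1+\varepsilon^2V_2$. Then
$$\partial_uF+\mathcal AV-\varepsilon\nabla F\cdot\nabla V=\frac{\varepsilon^2}{32}-\varepsilon^3\,\nabla F\cdot\nabla V_2\ge\frac{\varepsilon^2}{64}\tag{2}$$
everywhere, for a small absolute constant $\varepsilon\in(0,1]$ that we now fix.

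Set
$$\ell=\frac{\eta\sigma}{2\sqrt{2\kappa}},\qquad f(x)=\frac{\varepsilon\eta\sigma^2}{8}\,F(x/\ell).$$
Differentiating gives the stated bounds on $f$. In particular,
$$\nabla f(x)=\tfrac12\varepsilon\sigma\sqrt{\kappa/2}\ \nabla F(x/\ell).$$
The rescaled iterates $X_t=x_t/\ell$ and $Y_t=\tilde x_t/\ell$ satisfy
$$Y_{t+1}=Y_t-\varepsilon\kappa\nabla F(X_t)-\sqrt{2\kappa}\,\zeta_t,\qquad\zeta_t\sim N(0,\operatorname{diag}(1,3)).$$
For $\kappa W\le1$, equation (1) gives $\mathbb E\|X_t-Y_t\|\le C\sqrt{\kappa W}$. Taylor's formula gives
$$\mathbb E_t\big[V(Y_{t+1})-V(Y_t)\big]=\kappa\big(\mathcal AV(Y_t)-\varepsilon\nabla F(X_t)\cdot\nabla V(Y_t)\big)+O(\kappa^{3/2}).$$
Apply (2) at $Y_t$, and use that $\nabla F$ is Lipschitz:
$$\mathbb E\,\partial_uF(X_t)+\frac1\kappa\,\mathbb E\big[V(Y_{t+1})-V(Y_t)\big]\ge\frac{\varepsilon^2}{64}-C\sqrt{\kappa W}.$$
For small $c_0$, the right side is at least $\varepsilon^2/128$. Since $V$ is bounded, averaging over $t$ proves the lemma. ∎

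## B Proof of Lemma 3.2

(a) Smoothness and Young's inequality give
$$\mathbb E_tf(\tilde x_{t+1})\le f(\tilde x_t)-\tfrac34\eta\|g_t\|^2+\eta\beta^2\|x_t-\tilde x_t\|^2+\tfrac12\beta\eta^2(\|g_t\|^2+\sigma^2).$$
By (1),
$$\sum_t\mathbb E\|x_t-\tilde x_t\|^2\le2\eta^2\Big(W^2\sum_t\mathbb E\|g_t\|^2+W\sigma^2T\Big).$$
Summing and using $\eta\beta W\le1/4$ yields $\frac\eta2\sum_t\mathbb E\|g_t\|^2\le2M+\eta^2\beta\sigma^2T$. Finally, $DLR_\omega(T)\le\sum_t\|g_t\|^2$ by convexity.

(b) Let $m_t=\sum_ik_i\hat g_{t-i}$, so that $g_t=W(m_t-\alpha m_{t-1})-\xi_t$. We have $\sum_t\langle m_t,m_{t-1}\rangle\le\sum_t\|m_t\|^2$ and $\mathbb E\langle\xi_t,m_t\rangle\le\sigma^2/W$. Hence
$$\sum_t\mathbb E\langle g_t,m_t\rangle\ge\sum_t\mathbb E\|m_t\|^2-\sigma^2T/W.$$
Summing $f(x_{t+1})\le f(x_t)-\eta\langle g_t,m_t\rangle+\frac\eta2\|m_t\|^2$ then gives $\sum_t\mathbb E\|m_t\|^2\le4M/\eta+2\sigma^2T/W$. The claim follows from $\mathbb E\|\sum_ik_i\xi_{t-i}\|^2\le\sigma^2/W$. ∎

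## C Proof of Lemma 3.4

One coordinate will sit in a well and occasionally jump to the next. Each jump shifts a long, shallow wave in the other coordinate.

**Construction.** Fix a smooth $G:\mathbb R\to\mathbb R$ with $G(v+2\pi)=G(v)+\pi/2$, and with $G'(v)=0$ unless $\sin v\ge0.9$. For a small absolute constant $a>0$, put
$$q=\Big(\frac\eta{2\pi}\Big)^p,\qquad b^2=\frac q{4a^2\eta},\qquad\phi(u,v)=bu-G(v),$$
$$f(u,v)=-a\cos v-a^2\cos\phi(u,v).$$
Let $\xi_t=\big(0,\frac{2\pi}\eta(B_t-q)\big)$, where the $B_t$ are i.i.d. Bernoulli$(q)$. Then $\mathbb E\|\xi_t\|^p\le1$. For small $\eta$ we have $b\le1$, so all derivatives of $f$ are bounded independently of $\eta$. For small $a$, the instance lies in $\mathcal C_p$. Constants denoted by $C$ or $O(\cdot)$ may depend on $w$ and $a$.

Write $\tilde x_t=(\tilde u_t,\tilde v_t)$, $\phi_t=\phi(x_t)$ and $\tilde\phi_t=\phi(\tilde x_t)$. Then
$$\tilde v_{t+1}=\tilde v_t+\delta_t-2\pi B_t,\qquad\delta_t=-\eta\,\partial_vf(x_t)+2\pi q,\qquad|\delta_t|\le2\eta,$$
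and
$$\tilde\phi_{t+1}=\tilde\phi_t+\rho_t+\tfrac\pi2B_t,\qquad\rho_t=-\tfrac q4\sin\phi_t-\big[G(\tilde v_t+\delta_t)-G(\tilde v_t)\big].\tag{3}$$
Call round $t$ *quiet* if no jump occurred in the preceding $w-1$ rounds. A round fails to be quiet with probability at most $wq$. On quiet rounds, (1) gives $\|x_t-\tilde x_t\|\le2w\eta$. Call a round *good* if it is quiet and $\sin\tilde v_t<0.8$.

**Almost all rounds are good.** Let $\Psi(v)=\chi(-\cos v)$. Here $\chi$ is smooth and nondecreasing, with $\chi'=1$ on $[-0.8,0.8]$ and $\chi'=0$ outside $[-0.9,0.9]$. Periodicity and the mean value theorem give
$$\Psi(\tilde v_{t+1})-\Psi(\tilde v_t)=\chi'(-\cos v^*)\sin v^*\cdot\delta_t,\qquad|v^*-\tilde v_t|\le2\eta .$$
On a quiet round, $\delta_t=-\eta a(\sin v^*+r)$ with $|r|\le0.1$, provided first $a$ and then $\eta$ are small enough. Wherever $\chi'(-\cos v^*)\ne0$, we have $|\sin v^*|>0.4$.

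Thus $\Psi$ cannot increase on a quiet round. On a quiet round that is not good, $\sin v^*\ge0.7$, and $\Psi$ decreases by at least $0.4a\eta$. On the remaining rounds it increases by at most $C\eta$. Since $\Psi$ is bounded,
$$\mathbb E\,\#\{t\le T:\ t\text{ is not good}\}\le C(qT+1/\eta).\tag{4}$$

**The bias.** Define
$$\mathcal LV(\theta)=V(\theta+\pi/2)-V(\theta)-\tfrac14\sin\theta\,V'(\theta).$$
Take $V=\frac12(\sin\theta+\cos\theta)+\frac14V_1$, where $V_1=-\frac18(\sin2\theta+\cos2\theta)$. Direct calculation gives
$$\sin\theta+\mathcal LV(\theta)=\tfrac1{16}-\tfrac1{16}\sin\theta\,V_1'(\theta)\ge\tfrac1{32}.\tag{5}$$
On a good round, the bracket in (3) vanishes and $\phi_t=\tilde\phi_t+O(\eta)$. Therefore
$$\mathbb E_t\big[V(\tilde\phi_{t+1})-V(\tilde\phi_t)\big]=q\,\mathcal LV(\tilde\phi_t)+O(q\eta).$$
On any other round the same formula holds with error $O(\eta)$, because $|\rho_t|\le C\eta$. Summing and using (4),
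$$\frac1T\sum_{t\le T}\mathbb E\,\mathcal LV(\tilde\phi_t)=O(\eta)+O\Big(\frac1{qT}\Big).$$
Also $\mathbb E|\sin\phi_t-\sin\tilde\phi_t|\le C\eta$. By (5), for small $\eta$,
$$\liminf_T\frac1T\sum_{t\le T}\mathbb E\sin\phi_t\ge\frac1{64}.$$
Since $\partial_uf(x_t)=a^2b\sin\phi_t$, the bias is at least $a^2b/64\ge c\,\eta^{(p-1)/2}$. ∎

## D Proof of Lemma 3.5

We take $y$ to be an exponential average of $x$, with a memory that shortens near episodes of fast motion. Comparing an average of gradients with the gradient at the average is a known device (e.g., Marumo and Takeda, 2024). Here the memory is chosen from the whole path by a fixed-point argument. Unmarked integrals are over $[0,S]$.

**Step 1: choosing the memory.** Let $\mathcal H$ be the set of $\frac14$-Lipschitz functions $h:[0,S]\to[1/4,1/\lambda_0]$. It is convex and compact in the uniform norm. For $h\in\mathcal H$, put $\lambda=1/h$. Let $\pi_s$ be the probability measure on $[0,s]$ with
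$$\pi_s([0,r])=\exp\Big(-\int_r^s\lambda\Big).$$
For a path $A$, write $\bar A(s)=\int A\,d\pi_s$. Then $h\,\frac{d}{ds}\bar A=A-\bar A$ and $\bar A(0)=A(0)$.

Let $y=\bar x$, and let $Q(s)=\int\|x-y(s)\|^2d\pi_s$ be the variance of $x$ under $\pi_s$. These satisfy
$$\dot y=\lambda(x-y),\qquad \dot Q=\lambda(\|x-y\|^2-Q),\qquad Q(0)=0.\tag{6}$$
In particular, $\|x-y\|\le\|\dot y\|/\lambda_0$.

Let $\mu(r)$ be $2\sqrt{Q(r)}$ clipped to $[\lambda_0,4]$. The map that sends $h$ to the function $s\mapsto\min_r\{1/\mu(r)+|s-r|/4\}$ is continuous from $\mathcal H$ to itself. By Schauder's theorem it has a fixed point, which we use from now on:
$$h(s)=\min_{r\in[0,S]}\Big\{\frac1{\mu(r)}+\frac{|s-r|}4\Big\}.\tag{7}$$
It follows that $\lambda\ge\min\{2\sqrt Q,4\}$.

Let $m=\overline{\nabla f(x)}$ and $e=\nabla f(y)-m$. The Lipschitz Hessian gives $\|e\|\le Q/2$, because the linear Taylor term averages to zero. The Lipschitz gradient gives $\|e\|\le\sqrt Q$. Hence $\|e\|^2\le\lambda^2Q/16$.

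By (6), $\frac d{ds}(\lambda Q)=\|\dot y\|^2-(1+\dot h)\lambda^2Q$. Integrating,
$$\int\lambda^2Q\le\frac43\int\|\dot y\|^2,\qquad\int\|e\|^2\le\frac1{12}\int\|\dot y\|^2.\tag{8}$$

**Step 2: an energy inequality.** Put $z=x-P$, $N=P-\bar P$ and $D=z-\bar z+hm$. Since $\dot z=-\nabla f(x)$, we have $\dot D=-\lambda D+\dot h\,m$. Using $|\dot h|\le1/4$,
$$\frac d{ds}\big(\lambda\|D\|^2\big)\le-\|\lambda D\|^2+\frac18\|m\|^2.$$
Initially $\lambda\|D\|^2=h\|m\|^2\le1/\lambda_0$. Therefore
$$\int\|\lambda D\|^2\le\frac1{\lambda_0}+\frac14\int\big(\|\nabla f(y)\|^2+\|e\|^2\big).$$
The definitions give $\dot y+\nabla f(y)=\lambda D+\lambda N+e$. Square this identity, integrate, and use $|f|\le1$:
$$\int\big(\|\dot y\|^2+\|\nabla f(y)\|^2\big)\le4+\frac3{\lambda_0}+\frac34\int\|\nabla f(y)\|^2+\frac{15}4\int\|e\|^2+3\int\|\lambda N\|^2 .$$
Together with (8), this yields
$$\int\|\dot y\|^2\le\frac C{\lambda_0}+5\int\|\lambda N\|^2.\tag{9}$$

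**Step 3: short memory forces motion.** We claim that
$$\int_{\{\lambda>\lambda_0\}}\lambda^4\le\frac C{\lambda_0}+C\int\|\dot y\|^2.\tag{10}$$
Take $s\le S-5/\lambda_0$ with $\lambda(s)>\lambda_0$, and let $r$ attain the minimum in (7). Then $|s-r|\le4h(s)$. Equation (7) and the Lipschitz property of $h$ give $h(r)=1/\mu(r)\le h(s)$. In particular $\mu(r)>\lambda_0$, so $2\sqrt{Q(r)}\ge\lambda(r)$.

The interval $I=[r,r+h(r)]$ lies in $[0,S]$ and within distance $5h(s)$ of $s$. On $I$ we have $\frac34h(r)\le h\le\frac54h(r)$. Since $\dot Q\ge-\lambda Q$, we also have $Q\ge \exp(-4/3)\,Q(r)$ there.

Thus $\varphi=(\lambda^2Q)^{1/4}$, extended by zero outside $[0,S]$, satisfies $\int_I\varphi\ge c$. Its average over $[s-5h(s),s+5h(s)]$ is at least $c\lambda(s)/10$. The Hardy–Littlewood maximal inequality in $L^4$ now bounds the integral of $\lambda^4$ over such $s$ by $C\int\lambda^2Q$. Apply (8). The final interval of length $5/\lambda_0$ contributes at most $C/\lambda_0$, because $\lambda\le4$. This proves (10).

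**Step 4: the perturbation.** Since $h(r)\le h(s)+(s-r)/4$,
$$\pi_s([0,s-\tau])\le\big(1+\lambda(s)\tau/4\big)^{-4}.$$
Choose $\ell=2^i\lambda_0$ with $\ell\le\lambda(s)<2\ell$. Split the integral $N(s)=\int(P(s)-P(r))\,d\pi_s(r)$ dyadically in $s-r$. Jensen's inequality gives
$$\|\lambda(s)N(s)\|^2\le C\ell^2\sum_{j\ge0}16^{-j}\,\Omega(s,2^j/\ell)^2 .$$
If $\ell=\lambda_0$, this is the first term in the lemma. Otherwise $\lambda(s)>\lambda_0$, and we use
$$\Omega^2\le2c_*^2\ell^2+2(\Omega-c_*\ell)_+^2 .$$
The first summand contributes at most $Cc_*^2\int_{\{\lambda>\lambda_0\}}\lambda^4$ to (9). By (10), for a small absolute $c_*$ this is at most $C/\lambda_0+\frac12\int\|\dot y\|^2$. Moving the last term to the left side completes the proof. ∎

## E Proof of Lemma 3.6

Let $Z(s)=-\eta\sum_{1\le r\le s/\eta}\xi_r$. Unrolling the update and using $\|g_t\|\le1$ gives
$$\Big\|P(s)-\sum_{j<w}k_jZ(s-j\eta)\Big\|\le w\eta .$$
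By convexity, it suffices to prove the bounds for the oscillation of $Z$. On an interval of length $\tau$, this oscillation is at most twice the maximal norm of a martingale with at most $2\tau/\eta$ increments $\eta\xi_r$. Doob's inequality gives the first bound.

For the second, write $\eta\xi_r=d'_r+d''_r$, where $d_r'$ is the conditionally centered version of $\eta\xi_r\mathbf 1\{\|\eta\xi_r\|\le a\}$. Both parts are martingale differences, and
$$\mathbb E_r\|d'_r\|^2\le\eta^2,\qquad\mathbb E\|d'_r\|^4\le16\,\eta^pa^{4-p},\qquad\mathbb E\|d''_r\|^2\le\eta^pa^{2-p}.$$
We use the Burkholder–Rosenthal inequality in Hilbert space (Pinelis, 1994). For $J$ martingale differences $d_r$ with conditional second moments at most $\nu$, it states that
$$\mathbb E\max_{i\le J}\Big\|\sum_{r\le i}d_r\Big\|^4\le C\Big(J^2\nu^2+\sum_r\mathbb E\|d_r\|^4\Big).$$
Let $\Omega'$ and $\Omega''$ be the oscillations of the two parts. This inequality and Doob's give
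$$\mathbb E\,\Omega'^4\le C(\eta^2\tau^2+\eta^{p-1}\tau a^{4-p}),\qquad\mathbb E\,\Omega''^2\le C\eta^{p-1}\tau a^{2-p}.$$
Finally, $(\Omega'+\Omega''-a)_+^2\le2\Omega'^4/a^2+2\Omega''^2$. ∎

## F Proof of Theorem 3.7

(a) The classes $\mathcal C_p$ shrink as $p$ grows, so we may assume $p\le7/3$. Take $\eta_0\le1/(4w)$ and put $\tau=n\eta$. If $\tau\le1$, then $\eta\le1/n$, and Lemma 3.2(a) gives the claim.

Suppose $\tau>1$. Apply Lemma 3.5 to the interpolated iterates, with $S=\eta T$ and $\lambda_0=\max\{1/\tau,\eta^{1/3}\}$. For $t>n$ and $(t-1)\eta\le s<t\eta$, the average $\frac1n\sum_{i<n}g_{t-i}$ is within $2/n$ of $\frac1\tau\int_{s-\tau}^s\nabla f(x)$. Moreover,
$$\int_{s-\tau}^s\nabla f(x)=P(s)-P(s-\tau)-\int_{s-\tau}^s\dot y-(x-y)(s)+(x-y)(s-\tau).$$
Since $\|x-y\|\le\tau\|\dot y\|$, we obtain the pathwise bound
$$DLR_n(T)\le n+\frac{8T}{n^2}+\frac C\eta\int_0^S\|\dot y\|^2+\frac C{\eta\tau^2}\int_0^S\Omega(s,\tau)^2ds .$$
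By Lemma 3.6, the last term has expectation at most $CT/n$.

Replace $\int\|\dot y\|^2$ by its upper bound from Lemma 3.5. That bound involves only $P$, so we take no expectation of the fixed point. Apply Lemma 3.6 with $a=c_*\ell$ and interval length $2^j/\ell$. The sums over $j$ converge, and the resulting contribution is at most
$$\frac C{\eta\lambda_0}+CT\Big[\eta\lambda_0+\sum_\ell\Big(\frac{\eta^2}{\ell^2}+\eta^{p-1}\ell^{3-p}+\eta^2\ell^2\Big)\Big]\le Cn+CT\Big[\eta\lambda_0+\frac{\eta^2}{\lambda_0^2}+\eta^{p-1}\Big].$$
Here the sums over $\ell$ are geometric, because $p<3$. Our choice of $\lambda_0$ gives $\eta\lambda_0\le1/n+\eta^{4/3}$ and $\eta^2/\lambda_0^2\le\eta^{4/3}$. This proves (a).

(b) For $p<7/3$, use Lemma 3.4. For $p\ge7/3$, choose $\sigma=\sigma(p)\le1$ so that the Gaussian noise of Lemma 3.1 has $p$-th moment at most $1$. Take $\kappa=c\,\eta^{4/3}$ with $c=c(p)$ small. For small $\eta$ we have $\kappa\le c_0/W$, and the derivative bounds in Lemma 3.1 place the instance in $\mathcal C_p$. Its bias is at least a constant multiple of $\eta^{2/3}$.

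Letting $T\to\infty$ and then $n\to\infty$ in (a), and comparing with (b), gives the statement about the floor. ∎
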